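# Mistake and Sample Guarantees for Halfspaces with Improving Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a halfspace from agents who can move their features by a distance $r$ in order to be accepted, and whose true labels change as they move. We assume neither a margin nor a particular distribution of agents. Ashkezari and Ben-David asked whether randomization helps in online learning with such agents. For halfspaces in $d$ Euclidean dimensions we determine both optimal mistake bounds up to constant factors. The randomized bound is $\Theta\big(d\log(1+\frac{\log d}{dr^2})\big)$, and the deterministic bound has an additional term $\Theta(d)$. For fixed $r$ they are $\Theta(\log d)$ and $\Theta(d)$. We also study learning from a random sample when agents make the cheapest move. The optimal sample size is $\epsilon^{-1}\min\{d,(r\epsilon)^{-2}\}$ up to a factor $\log(1/\epsilon)$, so it stays bounded as the dimension grows. An analogous result holds for every $\ell_p$-norm with $1<p<\infty$. Our algorithms build on an alignment property of maximum margin classifiers, which Shen et al. used to withstand manipulation.

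## 1 Introduction

Halfspaces are the standard example of a learnable class, and the cost of learning them is well understood. Without a margin, reaching error $\epsilon$ in $d$ dimensions takes order $d/\epsilon$ random examples. When the examples arrive online, no finite mistake bound is possible, even on the line.

These facts assume that the examples stay where they are. Consider instead an employer who publishes a hiring rule. An applicant who narrowly fails it may take further training, and may then really be qualified. This can help the employer, since a demanding rule need not turn good applicants away. It can also hurt. A rule that fits all past data may reward the wrong training, and so turn qualified applicants into unqualified ones.

The learner must therefore choose both whom to accept and in which direction to send them. This is the problem of *learning with improvements*. We determine its cost for halfspaces, in mistakes and in samples.

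### 1.1 Literature

In strategic classification (Hardt et al., 2016), agents alter their features but keep their labels. Ahmadi et al. (2021) adapt the perceptron to this setting by raising the threshold and updating on surrogate points. Shen et al. (2024) handle general norms through the following observation. Let $\tilde y$ have maximum margin $\tilde d$ on a data set, measured in the agents' norm, and let $v(\tilde y)$ be the direction in which agents respond to it. Then every separator $\bar y$ with margin $\bar d>0$ satisfies
$$\bar y^\top v(\tilde y)\ge \bar d/\tilde d. \tag{1}$$
Thus optimality on the data certifies that the response direction is *aligned* with the unknown target. They bound mistakes by showing that each one shrinks $\tilde d$. These ideas are our starting point. Their bounds require a target with positive margin, and ours do not.

Agents who really improve appear in Kleinberg and Raghavan (2020), Haghtalab et al. (2020) and Ahmadi et al. (2022), where the emphasis is on incentives. Attias et al. (2025) introduce PAC learning with improvements and examine when improvement reduces sample complexity. They treat homogeneous halfspaces under the uniform distribution. Sharma and Sun (2025) treat isotropic log-concave distributions, and also learn by memorization when a few small balls cover the distribution. Shrivastava et al. (2026) bound the error of linear rules through an empirical hinge-type loss. Our sample bounds hold for every distribution and need not depend on the dimension.

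Sharma and Sun (2025) also give online mistake bounds for finite classes. Ashkezari and Ben-David (2026) characterize the deterministic mistake bound by an *improvement Littlestone dimension*, and ask whether randomized learners can do better. The explicit bounds in these works, through the class size or the Littlestone dimension, are infinite for halfspaces. Without improvement, randomization saves at most a factor of two (Littlestone, 1988; Ben-David et al., 2009). Hutton et al. (2026) study randomization for agents who only manipulate.

Two tools from linear programming are close to our online algorithm. The randomly started perceptron of Blum et al. (1998), also used by Dunagan and Vempala (2004), nearly satisfies a feasible homogeneous system after a number of updates logarithmic in $d$. Combined with our Lemma 1, it already gives $O(r^{-2}\log d)$ expected mistakes. We prove that this is optimal for $r^2\ge(\log d)/d$, and find the optimal bound for smaller $r$. For the latter we adapt the volume argument behind the method of inscribed ellipsoids (Tarasov et al., 1988).

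### 1.2 Outline and contributions

Section 2 defines the online and batch problems, Section 3 gives the algorithms, and Section 4 proves the following.

- **Optimal mistake bounds** (Theorems 1 and 3). We determine the randomized and deterministic bounds for all $d\ge2$ and $r\le1/12$, up to absolute constants. This answers the question of Ashkezari and Ben-David with an exponential gap, and evaluates their dimension for halfspaces. Agents may break ties adversarially.

- **Dimension-free learning without a margin** (Theorem 2). For agents who make the cheapest move, $O(r^{-2}\epsilon^{-3}\log(1/\epsilon))$ samples suffice at constant confidence in any Euclidean dimension. The main step strengthens (1): the response direction gains at least as much true score as the sample points near the boundary need in aggregate (Lemma 3).

- **A matching sample lower bound** (Theorem 4). Theorem 2 is tight for every $\ell_p$-norm with $1<p<\infty$, up to the factor $\log(1/\epsilon)$. In particular, the cubic dependence on $1/\epsilon$ is necessary although the labels are noiseless.

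The batch upper bound relies on cheapest moves. It does not cover the adversarial tie-breaking of Attias et al. (2025).

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, use natural logarithms, and set $\operatorname{sign}(0)=+1$. The dual of $\|\cdot\|$ is $\|\cdot\|_*$, and $\|\cdot\|_F$ is the Frobenius norm. For $d\ge 2$ and $1<p<\infty$, put
$$\Psi(d,r):=d\log\Big(1+\frac{\log d}{dr^2}\Big),\qquad \mu:=\min\{p,2\},\qquad \kappa:=\frac{\mu}{\mu-1}.$$

## 2 Problem Setting

**Assumption 1 (Realizability).** There is an unknown $q_*=(y_*,b_*)\ne0$ such that $\operatorname{label}(x)=\operatorname{sign}(y_*^\top x+b_*)$ for all $x\in\mathbb R^d$.

**Assumption 2 (Boundedness).** Each agent has initial features $A$ with $\|A\|\le1$ and can move a distance at most $r\in(0,1]$. The learner knows the norm and $r$.

### 2.1 Improvement and agent responses

The learner publishes an acceptance set $P\subseteq\mathbb R^d$. An agent in $P$ stays and is accepted. An agent outside $P$ moves to a point of $P$ within distance $r$ if there is one, and is then accepted. Every other agent stays and is rejected.

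Let $z$ be the agent's final point. The learner makes a *mistake* if the agent is accepted and $\operatorname{label}(z)=-1$, or is rejected and $\operatorname{label}(z)=+1$.

### 2.2 Online problem

We apply the protocol of Ashkezari and Ben-David (2026) to $\mathbb R^d$ with the Euclidean norm.

**Definition 1 (Online problem).** The target is fixed before play. In round $t$, the learner sees $A_t$ and publishes $P_t$. The agent responds, choosing arbitrarily among its permitted destinations. The learner then sees $z_t$ and $\operatorname{label}(z_t)$.

Let $M_{\rm det}(d,r)$ be the optimal worst-case number of mistakes for deterministic learners. Let $M_{\rm rand}(d,r)$ be the optimal worst-case expected number for randomized learners. Our upper bounds allow adaptively chosen agents and do not use the advance view of $A_t$. Our lower bounds hold for sequences fixed in advance.

### 2.3 Batch problem

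Here the norm is $\ell_p$ with $1<p<\infty$, and an agent who moves goes to a nearest point of $P$.

**Definition 2 (Batch problem).** The learner receives independent draws $A_1,\dots,A_n$ from an unknown distribution $\mathbb P$, with their labels, and publishes a closed set $P$. Its *error* is the probability of a mistake on a fresh agent. Let $n(\epsilon,\delta)$ be the least sample size for which some learner has error at most $\epsilon$ with probability at least $1-\delta$, for every distribution and target.

For $y\neq0$, let $v(y)$ be the unique maximizer of $y^\top w$ over $\|w\|\le1$. It is the gradient of $\|\cdot\|_*$ at $y$. The nearest point of $\{x:y^\top x\ge\theta\}$ is reached by moving along $v(y)$. The next example shows that fitting the labels is not enough. It exploits the same mismatch of norms as Example 3 of Shen et al. (2024).

**Example 1.** Let $p\ne2$, and let $x$ be the positive multiple of $(2,1)$ with $\|x\|=r/4$. The vector $w=v(x)$ is proportional to $(2^{1/(p-1)},1)$, so it is not parallel to $x$. Choose $y_*^\top x=1$, $y_*^\top w=-4/r$ and $b_*=0$. Let $\mathbb P$ be uniform on $\{x,-x\}$.

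The Euclidean maximum margin classifier has normal $x$. However, every acceptance halfspace with this normal has error at least $1/2$. If $-x$ is accepted, its final point is still negative. If $-x$ is rejected, then $x$ is farther than $r/2$ from the halfspace. In that case $x$ is either rejected or moves to a negative point. ∎

## 3 Algorithms

Inequality (1) gives no positive lower bound when the target has no margin. Each of our algorithms replaces the minimum margin by another objective, chosen so that adding a consistent separator to a feasible solution never reduces a margin on the data.

### 3.1 Anchored maximum margin algorithm

Put $D=d+1$ and $\rho=r/16$. For $q=(y,b)\neq0$, define
$$P(q):=\{x:\ y^\top x+b\ge \tfrac r2\|y\|_2\}.$$
A mistake with final point $z$ is recorded as the vector $g=\operatorname{label}(z)\,(z,1)/\sqrt5$. The raised threshold ensures that the learner's own classifier is wrong on $g$ by a definite amount.

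**Lemma 1.** *A mistake of $P(q)$ satisfies $\|g\|_2\le1$, $g^\top q_*\ge0$ and $g^\top q\le-\rho\|q\|_2$.*

*Proof of Lemma 1.* The first two claims follow from $\|z\|_2\le2$ and Assumption 1. An accepted agent has $y^\top z+b\ge\frac r2\|y\|_2$. A rejected agent has $y^\top z+b+r\|y\|_2<\frac r2\|y\|_2$. Hence on a mistake,
$$s:=-\operatorname{label}(z)(y^\top z+b)\ge\tfrac r2\|y\|_2.$$
Also $|b|\le s+2\|y\|_2$, so $\|q\|_2\le s+3\|y\|_2\le7s/r$. Finally, $g^\top q=-s/\sqrt5$ and $7\sqrt5<16$. ∎

The algorithm maximizes the margin on one fictitious example, an *anchor* $u\in\mathbb R^D$ with $0<\|u\|_2\le1$. Let $\lambda=\min\{\rho^{-2},D/\log D\}$. Given the recorded mistakes $G$, consider the following problem in $q\in\mathbb R^D$ and $E\in\mathbb R^{D\times D}$:
$$
\begin{aligned}
F(G):=\max_{q,E}\quad& f(q,E):=\lambda\log(u^\top q)+\log|\det E|-\tfrac\lambda2\big(\|q\|_2^2+\|E\|_F^2\big)\\
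\text{s.t.}\quad& g^\top q\ge0,\qquad \|E^\top g\|_2\le g^\top q+\rho\qquad(g\in G).
\end{aligned}\tag{P}
$$
The matrix $E$ describes an ellipsoid around $q$ whose points violate no recorded example by more than $\rho$. The problem depends on $E$ only through $EE^\top$. It can therefore be solved as a convex program over positive definite $E$.

We call (P) *solvable* if some feasible point has finite objective. The maximum is then attained, because the feasible superlevel sets are compact.

> **Algorithm 0. Deterministic choice of anchor.**
> Start with an empty list $G_0$. While the least eigenvalue of $\sum_{g\in G_0}gg^\top$ is below $\rho^4$:
> 1. Let $q$ be a unit eigenvector for that eigenvalue.
> 2. Publish $P(q)$ until a mistake occurs, and append its vector $g$ to $G_0$.
>
> Return the average $u$ of $G_0$.

> **Algorithm 1. Anchored maximum margin.**
> Input an anchor $u$ and set $G=\emptyset$. While (P) is solvable:
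> 1. Compute an optimal $(q,E)$.
> 2. Publish $P(q)$ until a mistake occurs, and add its vector $g$ to $G$.

For $\alpha\in(0,1]$, define
$$K(\alpha):=9\Big(\lambda\log\frac1\alpha+\frac D2\log\frac1{\lambda\rho^2}\Big).$$
The *deterministic learner* runs Algorithm 0 and then Algorithm 1. The *randomized learner* runs Algorithm 1 with $u$ uniform on $\{\pm D^{-1/2}\}^D$. It restarts with a fresh anchor whenever a run stops or makes more than $K(1/(2\sqrt D))$ mistakes.

### 3.2 Truncated maximum margin algorithm

For the batch problem, write $m(A;y,b)=\operatorname{label}(A)(y^\top A+b)$.

> **Algorithm 2. Truncated maximum margin.**
> Input a sample and $\gamma\in[0,r/2]$.
> 1. If all labels are positive, publish $\mathbb R^d$. If all are negative, publish $\emptyset$. In either case, stop.
> 2. Let $(y,b)$ maximize $\min_i m(A_i;y,b)$ subject to $\|y\|_*\le1$.
> 3. If that maximum is below $\gamma$, replace $(y,b)$ by a solution of
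> $$\max\ \sum_{i=1}^n\min\{\gamma,m(A_i;y,b)\}\quad\text{s.t.}\quad\|y\|_*\le1,\quad m(A_i;y,b)\ge0\ \ (i\in[n]).\tag{Q}$$
> 4. Publish $\{x:\ y^\top x+b\ge r-\gamma/2\}$.

The maximum in Step 2 is positive, since slightly increasing $b_*$ separates a finite sample strictly. When both labels occur, nonnegative margins and $\|y\|_*\le1$ force $|b|\le1$. Both maxima are therefore attained.

## 4 Theoretical Guarantees

Table 1 compares our results with the classical ones.

| Problem | Without improvement | With improvement radius $r$ | Theorems |
|---|---|---|---|
| Online, deterministic | $\infty$ | $\Theta(d+\Psi(d,r))$ | 1, 3 |
| Online, randomized | $\infty$ | $\Theta(\Psi(d,r))$ | 1, 3 |
| Batch, $\ell_p$-norm | $\Theta(d/\epsilon)$ | $\widetilde\Theta(\min\{d,(r\epsilon)^{-\kappa}\}/\epsilon)$ | 2, 4 |

*Table 1. Optimal mistake bounds and sample sizes. The last row is for small constant $\delta$, and $\widetilde\Theta$ hides one factor $\log(1/\epsilon)$.*

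### 4.1 Preliminaries

We first prove a version of (1) for each algorithm.

**Lemma 2.** *Let $(q,E)$ solve (P). If $g^\top\bar q\ge0$ for all $g\in G$, then*
$$\bar q^\top q\ge\frac{u^\top\bar q}{u^\top q}.$$
*In particular, $\|q\|_2\ge1$.*

*Proof of Lemma 2.* The point $(q+t\bar q,E)$ is feasible for all $t\ge0$. Hence the derivative of its objective at $t=0$ is nonpositive, which is the displayed inequality. Taking $\bar q=q$ gives the last claim. ∎

**Lemma 3.** *Suppose both labels occur, and let $(y,b)$ be the final solution in Algorithm 2. Then $\|y\|_*=1$. If $(\bar y,\bar b)$ has nonnegative margins on the sample, then $a:=\bar y^\top v(y)$ satisfies $a\ge0$ and*
$$\sum_{i:\ m(A_i;y,b)<\gamma}m(A_i;\bar y,\bar b)\ \le\ \gamma n\,a. \tag{2}$$

*Proof of Lemma 3.* We claim that every optimum of the last problem solved has $\|y\|_*=1$. For Step 2 this follows by scaling. For (Q), suppose $\|y\|_*<1$, and add a small positive multiple of the solution of Step 2. This preserves feasibility and strictly increases every margin. Some margin was below $\gamma$, since otherwise (Q) would not have been solved. So the objective increases, a contradiction.

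We have $\|y+t\bar y\|_*=1+at+o(t)$. If $a<0$, then for small $t>0$ the pair $(y+t\bar y,b+t\bar b)$ has dual norm below one and no smaller margins. It is then optimal, contrary to the claim. Thus $a\ge0$.

If (Q) was not solved, the sum in (2) is empty. Otherwise let $R$ be that sum, and let $V\le\gamma n$ be the value of (Q). Fix $a'>a$. For small $t>0$, the pair
$$(y+t\bar y,\ b+t\bar b)/(1+a't)$$
is feasible. Since $\min\{\gamma,m/c\}\ge\min\{\gamma,m\}/c$ for $c\ge1$, its value is at least $(V+tR)/(1+a't)$. Optimality gives $R\le a'V$. Now let $a'$ decrease to $a$. ∎

### 4.2 Guarantees for Algorithm 1

**Proposition 1.** *If $u^\top q_*\ge\alpha\|q_*\|_2$ with $\alpha>0$, then Algorithm 1 never stops and makes at most $K(\alpha)$ mistakes.*

**Theorem 1.** *For $d\ge2$ and $0<r\le1$,*
$$M_{\rm rand}(d,r)=O(\Psi(d,r)),\qquad M_{\rm det}(d,r)=O(d+\Psi(d,r)).$$

*Proof of Proposition 1.* Normalize $\|q_*\|_2=1$. By Lemma 1, $(q_*,\rho I)$ is always feasible, so (P) is always solvable. Since $\lambda\rho^2\le1$,
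$$F(G)\ge\lambda\log\alpha+D\log\rho-\frac\lambda2-\frac D2.$$
Maximizing separately over $\|q\|_2$ and the singular values of $E$ gives
$$F(\emptyset)\le-\frac\lambda2-\frac D2\log\lambda-\frac D2.$$
These bounds differ by $K(\alpha)/9$. As $\log(9/8)>1/9$, it suffices to show that each mistake lowers $F$ by at least $\log(9/8)$.

Let $(q,E)$ be optimal for $G$, let $g$ be the next mistake, and let $(q',E')$ be optimal for $G\cup\{g\}$. Lemmas 1 and 2 give $g^\top q\le-\rho$. The new constraint then yields
$$g^\top(q'-q)\ge\|E'^\top g\|_2. \tag{3}$$
We may multiply $E$ and $E'$ on the right by orthogonal matrices. By a singular value decomposition of $E^{-1}E'$, we may therefore assume $E'=E\Lambda$ with $\Lambda$ positive diagonal.

Put $\hat q=(q+q')/2$ and $h=(q'-q)/2$. We will find $\hat E$ such that $(\hat q,\hat E)$ is feasible for $G$ and
$$f(\hat q,\hat E)\ge\tfrac12f(q,E)+\tfrac12f(q',E')+\tfrac12\log\tfrac98. \tag{4}$$
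Since $f(\hat q,\hat E)\le f(q,E)$, this gives the required decrease.

*Case 1: some $\Lambda_{ii}\le1/2$.* Take $\hat E=(E+E')/2$, which is feasible by convexity of the constraints. Its determinant term exceeds the average of the other two by
$$\sum_i\log\frac{1+\Lambda_{ii}}{2\sqrt{\Lambda_{ii}}}\ \ge\ \log\frac3{2\sqrt2}=\frac12\log\frac98.$$
The remaining terms of $f$ are concave, so (4) holds.

*Case 2: all $\Lambda_{ii}>1/2$.* Put $S=E\Lambda E^\top$, and choose $\hat E$ with $\hat E\hat E^\top=S+hh^\top$. For $g_0\in G$, the Cauchy–Schwarz inequality gives
$$g_0^\top Sg_0=(E^\top g_0)^\top(E'^\top g_0)\le(g_0^\top q+\rho)(g_0^\top q'+\rho)=(g_0^\top\hat q+\rho)^2-(g_0^\top h)^2.$$
Also $g_0^\top\hat q\ge0$, so $(\hat q,\hat E)$ is feasible. Since $\operatorname{tr}S=\operatorname{tr}(E^\top E')$,
$$\|\hat q\|_2^2+\|\hat E\|_F^2=\|\hat q\|_2^2+\|h\|_2^2+\operatorname{tr}S\le\tfrac12\big(\|q\|_2^2+\|q'\|_2^2+\|E\|_F^2+\|E'\|_F^2\big).$$
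The anchor term is concave, and
$$\log|\det\hat E|=\tfrac12\log|\det E|+\tfrac12\log|\det E'|+\tfrac12\log(1+h^\top S^{-1}h).$$
In this case $S\preceq2E'E'^\top$. Together with (3), this gives
$$h^\top S^{-1}h\ge\frac{(g^\top h)^2}{g^\top Sg}\ge\frac18.$$
So (4) holds again. ∎

*Proof of Theorem 1.* Normalize $\|q_*\|_2=1$, and put $K_0=K(1/(2\sqrt D))$ and $\Gamma'=\log D/(D\rho^2)$. If $\Gamma'\le1$, then $\lambda=\rho^{-2}$ and $K_0=O(D\Gamma')$. Otherwise $\lambda=D/\log D$ and $K_0=O(D+D\log\Gamma')$. In both cases $K_0+1=O(\Psi(d,r))$.

*Randomized learner.* For a fresh anchor, $X=\sqrt D\,u^\top q_*$ is symmetric, with $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. The Paley–Zygmund inequality applied to $X^2$ gives $\Pr[X\ge1/2]\ge3/32$. By Proposition 1, each run is the last with probability at least $3/32$, whatever happened before it. Each run makes at most $K_0+1$ mistakes, so the expected total is at most $11(K_0+1)$.

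*Deterministic learner.* In Algorithm 0, let $W=\rho^4I+\sum_{g\in G_0}gg^\top$. By Lemma 1, each mistake multiplies $\det W$ by
$$1+g^\top W^{-1}g\ge\frac{(g^\top q)^2}{q^\top Wq}\ge\frac1{2\rho^2}.$$
After $4D$ mistakes we would have
$$(16\rho^4)^{-D}\le\det W\le(\operatorname{tr}W/D)^D\le5^D.$$
This is impossible for $\rho\le1/16$, so Algorithm 0 makes fewer than $4D$ mistakes.

If it returns an anchor, then, because every $g^\top q_*$ is nonnegative,
$$u^\top q_*\ge\frac1{|G_0|}\Big(\sum_{g\in G_0}(g^\top q_*)^2\Big)^{1/2}\ge\frac{\rho^2}{4D}.$$
Since $\lambda\le D$, we have $\lambda\log\rho^{-2}\le\lambda\log D+D\log\frac1{\lambda\rho^2}$. Hence $K(\rho^2/(4D))=O(K_0)$, and Proposition 1 completes the proof. ∎

### 4.3 Guarantees for Algorithm 2

Write $m_*(A)=m(A;y_*,b_*)\ge0$. For a classifier $(y,b)$, a level $c\in\{0,\gamma\}$ and $\tau\in\mathbb R$, define
$$U(c,\tau)=\{A:\ m(A;y,b)\le c-\gamma/2,\ m_*(A)>\tau\},$$
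$$U'(c,\tau)=\{A:\ m(A;y,b)<c,\ m_*(A)>\tau\}.$$
The following margin bound is proved in Appendix A.

**Lemma 4.** *Let $\gamma,\epsilon,\delta\in(0,1/2]$ and $n\ge C_p\,\epsilon^{-1}(\gamma^{-\kappa}\log(1/\epsilon)+\log(1/\delta))$, where $C_p$ depends only on $p$. With probability at least $1-\delta/2$, the following holds for all $\|y\|_*\le1$, $|b|\le1$, $c$ and $\tau$: if $U'(c,\tau)$ contains at most $\epsilon n/8$ sample points, then $\mathbb P(U(c,\tau))<\epsilon/2$.*

**Theorem 2.** *For $1<p<\infty$, $0<r\le1$ and $\epsilon,\delta\in(0,1/2]$,*
$$n(\epsilon,\delta)=O_p\Big(\frac1\epsilon\Big(\min\Big\{d,\ \frac{\log(1/\epsilon)}{(r\epsilon)^\kappa}\Big\}+\log\frac1\delta\Big)\Big).$$
*Algorithm 2 attains the first term of the minimum with $\gamma=0$, and the second with $\gamma=r\epsilon/16$.*

*Proof of Theorem 2.* The probability that Step 1 publishes a set with error above $\epsilon$ is at most $2(1-\epsilon)^n\le\delta/2$. So suppose both labels occur, and put $a=y_*^\top v(y)$.

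By Lemma 3, $\|y\|_*=1$ and $a\ge0$. An agent is therefore accepted exactly when $y^\top A+b\ge-\gamma/2$, and no move lowers the true score $y_*^\top x+b_*$.

*The choice $\gamma=r\epsilon/16$.* Consider an agent with $m:=m(A;y,b)>-\gamma/2$.

- If it is positive, it is accepted and remains positive.
- If it is negative and $m>\gamma/2$, it is correctly rejected.
- If it is negative and $m\le\gamma/2$, it is accepted after moving a distance $r-\gamma/2+m\ge r/2$. Its true score becomes at least $-m_*(A)+ra/2$.

Hence every mistake comes from an agent in $U(0,-1)\cup U(\gamma,ra/2)$.

The set $U'(0,-1)$ contains no sample point, since all sample margins are nonnegative. For the other set, apply (2) to the target. Each sample point of $U'(\gamma,ra/2)$ contributes more than $ra/2$ to a sum that is at most $\gamma na$. There are therefore at most $2\gamma n/r=\epsilon n/8$ such points, and none if $a=0$. By Lemma 4, the error is at most $\epsilon$.

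*The choice $\gamma=0$.* Accepted positive agents remain positive, so the error is at most the ordinary classification error of $\operatorname{sign}(y^\top x+b)$.

We use the stable compression theorem of Bousquet et al. (2020). Suppose a rule is consistent on realizable samples. Suppose also that each such sample has a subsample of at most $\ell$ points, such that every sample between the two gives the same output. The theorem states that the rule has error $O((\ell+\log(1/\delta))/n)$ with probability at least $1-\delta$.

By Lemmas 4 and 5 of Shen et al. (2024), the maximum margin classifier is unique, and its margin is half the distance between the convex hulls of the two classes. By Carathéodory's theorem, a closest pair is generated by at most $2d+2$ sample points. Any subsample containing these has the same maximum margin, and hence the same maximizer. For a sample with one label, one point suffices. The theorem thus applies with $\ell=2d+2$. ∎

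### 4.4 Optimality of the guarantees

Both lower bounds allow acceptance sets other than halfspaces. They hold even if the learner chooses each accepted agent's destination within distance $r$.

**Theorem 3.** *For $d\ge2$ and $0<r\le1/12$,*
$$M_{\rm rand}(d,r)=\Omega(\Psi(d,r)),\qquad M_{\rm det}(d,r)=\Omega(d+\Psi(d,r)).$$

**Theorem 4.** *For $1<p<\infty$, $0<r\le1/12$, $0<\epsilon\le1/100$ and $0<\delta\le10^{-4}$,*
$$n(\epsilon,\delta)=\Omega_p\Big(\frac1\epsilon\Big(\min\{d,(r\epsilon)^{-\kappa}\}+\log\frac1\delta\Big)\Big).$$

For Theorem 3 we reveal the target one coordinate at a time. Each new coordinate is too large to be offset by a move in the known directions. A random rotation hides the later coordinates, as in oracle lower bounds for optimization (Woodworth and Srebro, 2016).

*Proof of Theorem 3.* Against a deterministic learner, present in round $t\le d$ a unit vector orthogonal to $z_1,\dots,z_{t-1}$, and declare the decision wrong. Since $r<1$, the final points are linearly independent. Some halfspace therefore realizes these labels, and $M_{\rm det}\ge d$. As $M_{\rm det}\ge M_{\rm rand}$, it remains to treat randomized learners.

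*Construction.* Take positive integers $N\le d/2$ and $L$, and $\beta\in(0,1]$ with $\beta2^{-L}\ge5r$. Draw a uniformly random orthonormal family $\omega_0,\dots,\omega_N$. Independently draw uniform signs $\sigma_{i,l}$ for $i\in[N]$, $l\in[L]$. Put
$$\theta_{i,l}=\sum_{j<l}\sigma_{i,j}2^{-j},\qquad w_0=\omega_0,\qquad w_i=w_{i-1}+\beta\,\theta_{i,L+1}\|w_{i-1}\|_2\,\omega_i.$$
The target is $(w_N,0)$. Present the following $T=NL$ agents in lexicographic order:
$$A_{i,l}=\frac12\Big(\omega_i-\beta\,\theta_{i,l}\frac{w_{i-1}}{\|w_{i-1}\|_2}\Big).$$
They lie in the unit ball, and
$$w_N^\top A_{i,l}=\tfrac\beta2\|w_{i-1}\|_2(\theta_{i,L+1}-\theta_{i,l}).$$
This score has sign $\sigma_{i,l}$ and magnitude at least $\frac52r\|w_{i-1}\|_2$.

Any displacement $\xi$ with $\|\xi\|_2\le r$ satisfies $|w_i^\top\xi|\le\sqrt2\,r\|w_{i-1}\|_2$. So the final label is still $\sigma_{i,l}$ whenever
$$|(w_N-w_i)^\top\xi|\le r\|w_{i-1}\|_2. \tag{5}$$
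By orthogonality, we also have
$$\|w_N-w_i\|_2^2\le(e^{N\beta^2}-1)\|w_{i-1}\|_2^2. \tag{6}$$

Consider the *ideal* interaction in which the reported label is always $\sigma_{i,l}$. There the decision and displacement in round $(i,l)$ depend only on $\omega_0,\dots,\omega_i$, the earlier signs and the learner's randomness. The expected number of ideal mistakes is thus $T/2$.

The real and ideal interactions coincide if (5) holds in every ideal round. If this has probability at least $3/4$, the real interaction has at least $T/4$ expected mistakes. The same then holds for some fixed outcome of the construction.

*Small radius: $r\le1/(100d)$.* Take
$$\beta=d^{-1/2},\qquad N=\lfloor d/2\rfloor,\qquad L=\lfloor\log_2(\beta/(5r))\rfloor\ge\tfrac12\log_2(1/r).$$
Since $e^{1/2}-1<1$, inequality (6) implies (5) always. Here $T=\Omega(d\log(1/r))=\Omega(\Psi(d,r))$.

*Large radius: $r>1/(100d)$, with $d$ above a sufficiently large constant.* Take
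$$\beta=\max\Big\{10r,\sqrt{\frac{\log d}d}\Big\},\qquad N=\Big\lfloor\frac{\log d}{2\beta^2}\Big\rfloor,\qquad L=\Big\lfloor\log_2\frac\beta{5r}\Big\rfloor.$$
By (6), $\|w_N-w_i\|_2\le d^{1/4}\|w_{i-1}\|_2$. For $i<N$, condition on $\omega_0,\dots,\omega_i$, all the signs and the learner's randomness. The ideal displacement is then fixed, while $w_N-w_i$ is uniform on a sphere in a subspace of dimension at least $d/2$.

A coordinate of a uniform unit vector in $\mathbb R^k$ exceeds $s$ in absolute value with probability at most $2e^{-ks^2/2}$. So (5) fails in a given round with probability at most $2e^{-\sqrt d/4}$. Since $T\le d\log_2(20d)$, the total failure probability is at most $1/4$.

With $\Gamma=\log d/(dr^2)$, we have $N=\Omega(d\min\{1,\Gamma\})$ and $L=\Omega(\log(2+\Gamma))$. Hence $T=\Omega(\Psi(d,r))$.

*Remaining parameters.* Now $d$ and $1/r$ are bounded, so $\Psi(d,r)=O(1)$. A random constant target forces $1/2$ of a mistake in expectation. ∎

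For Theorem 4 we use many groups of agents. A group may contain one hidden positive agent, which makes rejection risky. It may instead be far below the boundary, which makes acceptance risky. As in Ehrenfeucht et al. (1989), unused probability is placed on an uninformative point.

*Proof of Theorem 4.* First put mass $2\epsilon$ on $e_1$ and the rest on $-e_1$. Choose the target uniformly from $\operatorname{sign}(x_1)$ and $\operatorname{sign}(x_1-2)$. These disagree on every point reachable from $e_1$, so the error exceeds $\epsilon$ with probability at least $\frac12(1-2\epsilon)^n$. This gives $n(\epsilon,\delta)=\Omega(\epsilon^{-1}\log(1/\delta))$.

Now let $k=\lfloor\min\{d/6,(1152\,r\epsilon)^{-\kappa}\}\rfloor$. If $k=0$, the preceding bound suffices. Otherwise put $s=\lceil12rk^{1/\kappa}\rceil$, so that $s\le k$ and $48\epsilon s\le1$. We show that $n\le k/(96\epsilon)$ samples are too few.

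*Coordinates.* There are $3k$ unit vectors $e_{j,l}$, for $j\in[k]$ and $l\in\{0,1,2\}$, with biorthogonal linear functionals $x\mapsto x_{j,l}$ satisfying
$$\Big(\sum_{j,l}|x_{j,l}|^\mu\Big)^{1/\mu}\le\|x\|_p\qquad(x\in\mathbb R^d). \tag{7}$$
For $p\le2$, use standard coordinates. For $p>2$, choose a power of two $H\in[3k,d]$ and take $3k$ rows of a Hadamard matrix of order $H$. Scale them by $H^{-1/p}$ for the vectors and by $H^{1/p-1}$ for the functionals. Then (7) follows from orthogonality and the inequality $\|x\|_2\le H^{1/2-1/p}\|x\|_p$ on $\mathbb R^H$.

*Construction.* Put $t_i=i/(2s)$. Give mass $48\epsilon/k$ to each point
$$A_{j,i}=\tfrac13(e_{j,0}+t_ie_{j,1}+t_i^2e_{j,2}),\qquad j\in[k],\ i\in[s].$$
Put the remaining mass at the origin. Draw independent states $\sigma_j$ uniformly from $\{0,\dots,2s\}$. The target's score is $\sum_j\phi_j(x)$, where
$$\phi_j(x)=\begin{cases}-x_{j,0},&\sigma_j=0,\\[2pt]-\frac1{12k}\big(t_{\sigma_j}^2x_{j,0}-2t_{\sigma_j}x_{j,1}+x_{j,2}\big),&\sigma_j\ne0.\end{cases}$$
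The score of $A_{j,i}$ is $-1/3$ if $\sigma_j=0$, and $-(t_i-t_{\sigma_j})^2/(36k)$ otherwise. So $A_{j,i}$ is positive exactly when $\sigma_j=i$.

*Mistakes on unseen points.* Condition on the labeled sample and the learner's randomness. The states remain independent. Each is either revealed by a positive example, or is uniform on a set of at least $s+1$ values containing $0$. In particular, each equals $0$ with probability at most $1/(s+1)$.

Call $A_{j,i}$ *open* if it was not sampled and $\sigma_j$ was not revealed. For an open point, each of the events $\sigma_j=i$ and $\sigma_j=0$ has conditional probability at least $1/(2s+1)$. Rejecting it is a mistake on the first event.

Suppose instead that it is accepted at $A_{j,i}+\xi$. On the event $\sigma_j=0$, inequality (7) bounds its final score by
$$-\frac13+r+\frac r3+\sum_{j'\ne j:\ \sigma_{j'}=0}|\xi_{j',0}|.$$
By (7) and Hölder's inequality, the last sum has expectation at most $rk^{1/\kappa}/(s+1)\le1/12$. With probability at least $1/2$ it is at most $1/6$, and then the score is negative. Either decision on an open point is therefore wrong with conditional probability at least $1/(4s+2)\ge1/(6s)$.

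*Counting.* Each point is open with probability at least $1/4$. Indeed, it is unsampled with probability at least $1/2$, and independently $\sigma_j\notin[s]$ with probability at least $1/2$.

Let $Y$ count the points $A_{j,i}$ that are wrongly rejected, or wrongly accepted with $\sigma_j=0$. We have shown $\mathbb EY\ge k/24$. Also $Y\le k+sZ$, where $Z\sim\operatorname{Bin}(k,1/(2s+1))$ counts the zero states. Since
$$\mathbb E(sZ)^2\le sk/2+k^2/4\le k^2,$$
we have $\mathbb EY^2\le4k^2$. The Paley–Zygmund inequality gives
$$\Pr[Y>k/48]\ge1/9216>\delta.$$
On this event the error exceeds $\epsilon$. Averaging over the states yields a fixed target on which the learner fails. ∎

## A Proofs of auxiliary results

The argument combines classical symmetrization with the covering construction of Zhang (2002).

*Proof of Lemma 4.* **Covering.** On $\mathbb R^{d+1}$, the function $\Phi(x)=\|x\|_p^\mu/\mu$ satisfies
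$$\Phi(x+h)\le\Phi(x)+\nabla\Phi(x)^\top h+L_p\|h\|_p^\mu,\qquad L_p=\max\{2,p\}.$$
For $p\le2$, this holds coordinatewise because $t\mapsto\operatorname{sign}(t)|t|^{p-1}$ is $(p-1)$-Hölder with constant at most $2$. For $p\ge2$, it is the standard smoothness of the squared $\ell_p$-norm (Ball et al., 1994).

Fix $2n$ points in the unit ball, and put $\xi_i=(A_i,1)$, so that $\|\xi_i\|_p\le2$. Let $w=(y,b)$, whose dual norm is at most $2$. Put $\alpha=\gamma/5$ and $\eta=(\alpha/(8L_p))^{\kappa-1}$.

Start at $x=0$. While some $i$ has $|(\nabla\Phi(x)-w)^\top\xi_i|>\alpha$, add $\pm\eta\xi_i$ to $x$, with the sign opposite to that inner product. Each step lowers $\Phi(x)-w^\top x$ by at least
$$\eta\alpha-4L_p\eta^\mu=\eta\alpha/2.$$
This function starts at $0$ and is at least $-2^\kappa$. So the process ends within $J=O_p(\gamma^{-\kappa})$ steps.

The final vector $\tilde w=\nabla\Phi(x)$ reproduces every score of $w$ on the $2n$ points to within $\gamma/5$. It is determined by a multiset of at most $J$ signed points. It therefore takes at most $\binom{4n+J}{J}$ values as $w$ varies.

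**Symmetrization.** Suppose the conclusion of the lemma fails for some $(y,b,c,\tau)$, and draw a second sample of size $n$. Since $n\epsilon\ge64$, Chebyshev's inequality shows that with probability at least $1/2$, it has at least $3\epsilon n/8$ points in $U(c,\tau)$.

Let $\tilde m$ be the margin function of $\tilde w$, and define
$$\widetilde U=\{A:\ \tilde m(A)\le c-\gamma/4,\ m_*(A)>\tau\}.$$
On the $2n$ points, $U(c,\tau)\subseteq\widetilde U\subseteq U'(c,\tau)$. Since $m_*$ is fixed, there are at most $2(2n+1)\binom{4n+J}{J}$ possible traces of $\widetilde U$ on these points.

Pair the two samples, and swap each pair independently with probability $1/2$. Fix a trace with $N$ points in total, and let $N_1,N_2$ be its counts in the two halves. Failure requires $N_1\le\epsilon n/8$ and $N_2\ge3\epsilon n/8$. This forces $N\ge3\epsilon n/8$ and $N_2-N_1\ge N/2$.

The difference $N_2-N_1$ is a sum of at most $N$ independent signs. By Hoeffding's inequality, this event has probability at most $e^{-N/8}\le e^{-3\epsilon n/64}$. The total failure probability is therefore at most
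$$4(2n+1)\binom{4n+J}{J}e^{-3\epsilon n/64}.$$
Since $2n+1\le\binom{4n+J}{J}\le(e(1+4n/J))^J$, this is at most $\delta/2$ when $C_p$ is large enough. ∎
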